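# The Workspace Needed for Universal Coding of Finitely Generated Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—In a finitely generated binary source, the law of each symbol depends on the past only through $k$ symbols at fixed distances. We determine how well strings of length $n$ can be compressed with $m$ bits of workspace when these distances are known only to be at most $M$. Let $k$ be fixed and $m\ge 2M+O(\log^2 n)$, and allow the encoder and decoder a common random seed. Then the minimax redundancy of one-pass encoders is $1+\min\{n,M^k\}/m$, up to a power of $\log n$. With $r$ passes and $n\ge M^{2k}$ it is $1+M^k/(rm)$, to the same accuracy. The lower bounds place no restriction on computing time or on the decoder.

## I. INTRODUCTION

Rissanen [1] introduced finitely generated sources to describe data such as scanned images, where a symbol is influenced by a few earlier symbols that may lie far back in the string. His algorithm Context learns such a source in a workspace comparable to its description, provided the designer supplies a good *sorting function*, which ranks the past positions by importance. When no good ranking is known, he proposed trying several within a fixed workspace and keeping the best. He considered this search the most important feature of his method.

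The statistical side of the problem has since been settled. A version of Context attains the optimal redundancy for tree sources [2], and weighting methods can dispense with the ranking [3]. If $k$ generating positions are hidden among the last $M$, a mixture over all choices pays only about $k\log M$ additional bits. To compute that mixture, however, one keeps either statistics for about $M^k$ candidates or the whole string. The question remains whether a code can do without the ranking and still use little storage.

We show that it cannot, and we find the rate of exchange. Suppose that $k$ is fixed and that the workspace exceeds twice the window length by a term of order $\log^2 n$. Then the least one-pass redundancy with $m$ bits is

$$1+\frac{\min\{n,M^k\}}{m},$$

up to logarithmic factors. In particular, when $n\le M^k$, no one-pass encoder does essentially better than to fill its storage with raw symbols, code them, and forget them. This is so although the source can be described to sufficient precision in $O(\log n)$ bits.

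The closest coding result we know is that of Gagie [4], who found a nearly tight trade-off between memory and redundancy relative to empirical entropy. His hard strings repeat a de Bruijn cycle too long to be stored, so the model itself does not fit in the workspace. Our models fit easily, and the whole difficulty is to find them.

The closest lower bounds come from learning theory. Raz [5] proved that learning parities quickly requires much memory. This was extended to sparse parities [6], [7] and to noisy parities [8], recently with the optimal dependence on the noise [9]. Trade-offs of product form between memory, passes and sample size are known for weak correlations [10] and for tensor problems [11]. These results concern independent examples, and an example with $M$ attributes takes $M$ bits to store. In a string, consecutive windows share all but one symbol. A further example then costs a single bit, and every label becomes an attribute of later examples. The main work in this paper is to handle this dependence without losing any power of $M$.

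Section II gives the definitions and interprets an encoder as a statistical test. Section III constructs the codes. Section IV describes what the state of an encoder can retain about the source. The main theorem is stated in Section V and proved in the Appendix.

## II. ENCODERS AS STATISTICAL TESTS

We consider binary strings $x=x_1\cdots x_n$, with $x_t=0$ for $t\le0$. Throughout, $n\ge2$ and $1\le k\le M\le n$. Logarithms are binary, and

$$\lambda=1+\lceil\log n\rceil .$$

The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on $k$.

A source $P$ in the class $\mathcal F(M,k)$ is given by an *index set* $w=\{i_1<\dots<i_k\}\subset\{1,\dots,M\}$ and a function $\theta:\{0,1\}^k\to[0,1]$, through

$$P(x_t=1\mid x_1\cdots x_{t-1})=\theta(x_{t-i_1},\dots,x_{t-i_k}).$$

No positivity or mixing condition is imposed.

An *$r$-pass encoder with workspace $m$* reads the string $r$ times from left to right. It has a state in $\{0,1\}^m$, with a fixed initial value. At each step it changes its state and appends some bits, possibly none, to a write-only output. Both actions are arbitrary functions of the state, the current symbol, the position, the pass number, and a random seed known also to the decoder. Thus we count only the storage carried from one step to the next. For each seed the outputs must form a prefix code on $\{0,1\}^n$.

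Let $L$ be the output length and $H(P)$ the entropy of the $n$ symbols. The minimax redundancy is

$$R_r(n,M,m)=\inf_{\text{encoders}}\ \sup_{P\in\mathcal F(M,k)}\bigl(E_PL-H(P)\bigr).$$

The lower bounds use sources very close to the uniform distribution $U$. Put

$$\xi_t=(-1)^{x_t},\qquad \chi_w(t)=\prod_{i\in w}\xi_{t-i},\qquad g_w(t)=\xi_t\chi_w(t),$$

and for $0<\varepsilon\le1/2$ define

$$P_w(x)=2^{-n}\prod_{t=1}^n\bigl(1+\varepsilon g_w(t)\bigr).\tag{1}$$

This source belongs to $\mathcal F(M,k)$. For fixed $w$, the signs $g_w(t)$ are independent, with mean $0$ under $U$ and mean $\varepsilon$ under $P_w$.

By Kraft's inequality,

$$U(L\ge n-2)\ge7/8.\tag{2}$$

A good code must shorten most strings from $P_w$, so its length tests $P_w$ against $U$. The next lemma gives the cost of failing this test.

*Lemma 1:* Let $\mathcal W$ be a family of index sets. Suppose that, for every seed, the average of $P_w(L\ge n-2)$ over $w\in\mathcal W$ is at least $3/4$. Then the redundancy for some $P_w$ is at least $n\varepsilon^2/256-1$.

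*Proof:* Redundancy is nonnegative, so we may assume $n\varepsilon^2\ge256$. Fix the seed and put $Y=L+\log P_w(x)$. Kraft's inequality gives Barron's bound $P_w(Y\le-s)\le2^{-s}$ [12]. The negative part of $Y$ therefore has mean less than $2$.

Under $P_w$, the sum $\sum_t\log(1+\varepsilon g_w(t))$ has mean at least $n\varepsilon^2/2$ and variance at most $4n\varepsilon^2$. It is thus at least $n\varepsilon^2/4$ with probability at least $3/4$. Hence $Y\ge n\varepsilon^2/4-2$ with average probability at least $1/2$, and the average of $E_{P_w}Y$ is at least $n\varepsilon^2/8-3$. Now average over the seed. ∎

## III. TWO WAYS TO SEARCH FOR THE INDICES

It is enough to construct sequential probability assignments. Ours give each symbol probability at least $2^{-\lambda}$. Arithmetic coding [13] then attains the ideal code length within $O(1)$ bits, using $O(\lambda)$ bits of storage. In this section $m\ge2M+C\lambda^2$ with $C$ sufficiently large. For an interval $I$ of times, $P(x_I)$ denotes the conditional probability of its symbols given all earlier ones, and likewise for other assignments.

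Let $\mathcal S$ be a collection of index sets and $a$ a starting time. For each $w\in\mathcal S$, predict by Laplace's rule in each of the $2^k$ contexts of $w$, counting from time $a$. Let $Q_{\mathcal S,a}$ be the uniform mixture of these assignments. Laplace's rule loses a factor of at most $n+1$ per context, and $|\mathcal S|\le n^k$. So if $\mathcal S$ contains the index set of $P$,

$$Q_{\mathcal S,a}(x_{[a,t]})\ge2^{-\alpha\lambda}P(x_{[a,t]}),\qquad \alpha=k+2^k,\tag{3}$$

for every string and every $t\ge a$.

### A. Storing symbols

Cut the string into segments of length $\lfloor m/4\rfloor$. On each segment, restart the mixture over all index sets. Its predictions are determined by the part of the segment read so far and the preceding $M$ symbols, which fit in the workspace. By (3),

$$R_1=O\bigl(\lambda(1+n/m)\bigr).\tag{4}$$

### B. Storing candidates

Suppose the index set is known to lie in a list of $N_0$ candidates. Divide the list into $J=O(1+N_0\lambda^2/m)$ *batches*, so small that the counts for $2\lambda$ batches occupy at most $m/4$ bits. We test random batches on all time scales at once. Random trials of this kind are used in the experts algorithms of [14], [15].

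For $h=0,\dots,\lambda-1$, the intervals of *scale* $h$ are those of the form $(l2^h,(l+1)2^h]$. Each scale keeps an *incumbent*, which is a running model $Q_{\mathcal S,a}$ for some batch $\mathcal S$. The first incumbents are arbitrary. The algorithm is as follows.

1. At the beginning of each interval, its scale draws a batch independently and uniformly, and starts a model for it, called the *challenger*.
2. At the end of the interval, the probabilities that the two models gave to its symbols are compared. If the challenger's is greater by a factor exceeding $2^{(\alpha+4)\lambda}$, its batch is *promoted*: it is restarted as the new incumbent.
3. The coding distribution $Q$ is a weighted average of the $\lambda$ incumbents' predictions, initially with equal weights. After each symbol the weights are updated by Bayes' rule, and each weight $p$ is then replaced by $(1-1/n)p+1/(n\lambda)$.

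The third step is the fixed-share rule [16]. Let $Q_h$ be the assignment made by the successive incumbents of scale $h$. Over an interval $I$, the weight of this scale starts at $1/(n\lambda)$ or more, is multiplied by at least $(1-1/n)^nQ_h(x_I)/Q(x_I)$, and ends at $1$ or less. Hence

$$Q(x_I)\ge2^{-3\lambda}Q_h(x_I).\tag{5}$$

This leaves enough slack to round the weights to $O(\lambda)$ bits, so the algorithm fits in $m$ bits.

To bound the redundancy, put $e(I)=\log(P(x_I)/Q(x_I))$. Call an interval of any scale *bad* if $e(I)>(2\alpha+7)\lambda$. A single symbol is never bad. Call the batch containing the index set of $P$ *true*. By (3) and (5), a true challenger on a bad interval is promoted. Let $\tau$ be the time of the first promotion of a true challenger, or $n$ if there is none.

The challenger drawn for $I$ is independent of the string and of the other draws, and it does not affect $Q$ until $I$ has ended. It is therefore true with probability $1/J$, even conditionally on $I$ being bad and on the earlier history of its scale. On each scale, the expected number of bad intervals up to and including the first with a true challenger is thus at most $J$. So $[1,\tau]$ contains at most $\lambda J$ bad intervals on average.

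Write $[1,\tau]$ as a disjoint union of at most $\lambda$ dyadic intervals, and halve bad pieces until none remains. Each halving adds one piece. It follows that

$$E_P\,e([1,\tau])\le(2\alpha+7)\lambda^2(1+J).$$

Next, suppose that a true incumbent started at time $a$ is displaced at the end $t$ of an interval $I$. Consider the assignment that follows this incumbent until $I$ begins and follows the challenger on $I$. By (3), it exceeds $P(x_{[a,t]})$ by a factor of more than $2^{4\lambda}$. For fixed $a$, $I$ and challenger, Markov's inequality bounds the probability of this by $2^{-4\lambda}$. There are at most $2n^2$ pairs $(a,I)$, so a true incumbent is ever displaced with probability at most $n^{-2}$.

If none is displaced, (3) and (5) give $e((\tau,n])\le(\alpha+3)\lambda$. In any case $e((\tau,n])\le n\lambda$. The redundancy is therefore

$$O(\lambda^2+\lambda^4N_0/m).\tag{6}$$

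With $r\ge2$ passes, divide all the index sets into $\min\{r-1,\binom Mk\}$ nearly equal lists. Spend one pass on each list, computing the length of its code without output. In the last pass, send the number of the best list and its code. Together with (6), this gives for every $r\ge1$

$$R_r=O\bigl(\lambda^2+\lambda^4M^k/(rm)\bigr).\tag{7}$$

## IV. WHAT AN ENCODER CAN RETAIN

Now take an arbitrary $r$-pass encoder with $m\ge M$, and fix its seed. Add to its state a $\lambda$-bit counter of the output length, stopped at $n$. From here on, $E$ denotes expectation under $U$. We take $n$ and $M$ larger than suitable constants. A quantity is *negligible* if it tends to zero faster than every power of $1/n$, uniformly in all parameters except $k$.

Let $\mathcal W$ consist of the index sets $w$ for which the positive differences of $\{0\}\cup w$ are all distinct. Only $O(M^{k-1})$ index sets fail this condition, so

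$$N=|\mathcal W|\ge M^k/C.$$

Cut the string into blocks $1,\dots,T$ of length $M$, the last possibly shorter. Then $TM\le2n$. Let $\pi$ list the states in which the $r$ passes begin. Let $Z_b$ consist of $\pi$, the $r$ states reached at the end of block $b$, and the last $M$ symbols at that point. It takes at most $2^\mu$ values, where

$$\mu=2r(m+\lambda)+M\le5rm\lambda.$$

The list $\pi$ takes at most $2^\sigma$ values, where we put $\sigma=1$ if $r=1$ and $\sigma=\mu$ otherwise. The bias in (1) is chosen as

$$\varepsilon^2=\frac{\lambda^{-c_1}}{\mu(\sigma+n/N)},\tag{8}$$

with a large constant $c_1\ge5$. In particular, $\varepsilon^2M\le\lambda^{-5}$.

Under $U$, the first $j$ blocks and the remaining blocks are conditionally independent given $Z_j$. Indeed, a value of $Z_j$ imposes two separate conditions. The first $j$ blocks must carry the listed starting states to the listed intermediate states and end in the listed symbols. The remaining blocks must carry the intermediate state of each pass but the last to the starting state of the next.

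For $b\ge j$, moreover, $Z_b$ is a function of $Z_j$ and the later blocks. Consequently

$$E[ff'\mid Z_b]=E\bigl[E[f\mid Z_j]\,f'\mid Z_b\bigr]\tag{9}$$

whenever $f$ depends only on $\pi$ and the first $j$ blocks, and $f'$ only on $Z_j$ and the later blocks.

Let $\Lambda_b(w)$ be the product of the factors $1+\varepsilon g_w(t)$ over block $b$. We regard such quantities as vectors indexed by $\mathcal W$, with operations taken coordinatewise. We follow the likelihood ratio through the states of the encoder and discard any part that rises above a ceiling. Truncation of this sort goes back to [5], [7], and a form close to ours appears in [17].

Our ceiling varies with time. Let $\nu(b)$ be the number of ones in the binary expansion of $b$. Put $\rho_0=1$ and

$$\rho'_b=E[\rho_{b-1}\Lambda_b\mid Z_b],\qquad \rho_b=\min\{\rho'_b,\ 1+\nu(b)/\lambda\},\qquad \kappa_b=\rho'_b-\rho_b.$$

Then $0\le\rho_b\le2$, and (9) gives by induction

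$$\rho_b\le E[\Lambda_1\cdots\Lambda_b\mid Z_b].\tag{10}$$

For $0\le a<b\le T$ define

$$W_{a,b}=\rho_a(\Lambda_{a+1}-1)+\sum_{a<j<b}\rho_{j-1}\Lambda_j(\Lambda_{j+1}-1).\tag{11}$$

By (9), for $a<j<b$,

$$E[\rho_j\Lambda_{j+1}-\rho_{j-1}\Lambda_j\mid Z_b]=E[\rho_{j-1}\Lambda_j(\Lambda_{j+1}-1)-\kappa_j\Lambda_{j+1}\mid Z_b].$$

Summing over $j$ yields

$$\rho'_b=E\Bigl[\rho_a+W_{a,b}-\sum_{a<j<b}\kappa_j\Lambda_{j+1}\Bigm|Z_b\Bigr].\tag{12}$$

Thus all evidence gained between blocks $a$ and $b$ enters through $W_{a,b}$. The central estimate says that this evidence cannot favor a large set of candidates named by the state.

*Lemma 2:* Let $c_1$ be sufficiently large, and let $0\le a<b\le T$. Fix a nonempty family of at most $2^\mu$ sets $G\subset\mathcal W$, each satisfying

$$|G|>N\,\frac{(b-a)M}{\lambda^2n}.\tag{13}$$

Then the following expectation is negligible:

$$E\Bigl(\max_G\Bigl|\frac1{|G|}\sum_{w\in G}W_{a,b}(w)\Bigr|-\frac1{2\lambda}\Bigr)_+ .$$

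The threshold in (13) is proportional to the length of the interval. The ceilings were chosen so that the lemma is needed only on dyadic intervals and on the whole string. The total length of these is $O(\lambda n)$, so very little of the likelihood ratio will be discarded.

## V. MAIN THEOREM

*Theorem 1:* For each $k\ge1$ there is a constant $c$ with the following property. Let $n\ge2$, $k\le M\le n$, and $m\ge2M+c\lambda^2$. Then

$$\lambda^{-c}\Bigl(1+\frac{\min\{n,M^k\}}m\Bigr)\le1+R_1(n,M,m)\le\lambda^{c}\Bigl(1+\frac{\min\{n,M^k\}}m\Bigr).\tag{14}$$

For every number $r$ of passes,

$$\lambda^{-c}\min\Bigl\{\frac{M^k}{rm},\frac n{(rm)^2}\Bigr\}\le1+R_r(n,M,m)\le\lambda^c\Bigl(1+\frac{M^k}{rm}\Bigr).\tag{15}$$

For the lower bounds, $m\ge M$ suffices.

The proof, including that of Lemma 2, is in the Appendix. If $rm\le M^k$ and $n\ge M^{2k}$, the minimum in (15) is its first term. Since also $R_r\ge0$, we obtain the following.

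*Corollary:* Under the assumptions of the theorem, if $n\ge M^{2k}$, then for every $r$ the quantities $1+R_r$ and $1+M^k/(rm)$ agree within a factor $\lambda^{O(1)}$.

## VI. DISCUSSION

With known indices, $M+O(\log n)$ bits of workspace give redundancy $O(\log n)$. The same redundancy is attainable with unknown indices and unlimited workspace. By (14), a one-pass encoder with $m\ge M$ that is not told the indices needs $\min\{n,M^k\}$ bits, up to logarithmic factors, to reach even polylogarithmic redundancy. It must be about as large as the whole string or the whole table of candidates.

As an example, take a square image of $n$ pixels, scanned by rows. Suppose each pixel depends on $k\ge2$ pixels at unknown offsets anywhere in the last few rows. Then $M$ is of order $\sqrt n$, and the minimax one-pass redundancy is about $n/m$. An encoder that holds a few rows loses about $\sqrt n$ bits. If the designer can place the generating positions among the first $d$ of a ranking, (6) applies with $N_0\le d^k$, and polylogarithmic redundancy returns as soon as $d^k\le m$. This measures the value of a sorting function.

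The corollary also evaluates the trial of rankings proposed in [1]. Testing about $m$ candidates per pass takes about $M^k/m$ passes. On long strings, no method reaches polylogarithmic redundancy in substantially fewer.

Some limits should be noted. The exponent $c$ grows with $k$ and has not been optimized. The lower bounds are informative only when $M^k/m$ exceeds a power of $\log n$, so they do not concern a fixed source as $n\to\infty$. The code of Section III-A saves storage but examines all candidates at each step. Finally, for several passes with $n<rmM^k$, our bounds need not meet, and that range remains open.

## APPENDIX

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The letter $u$ denotes a probability vector on $\mathcal W$.

Let $\mathcal E_0$ be the event that, for every $w\in\mathcal W$, every product of at most $2M$ consecutive factors $1+\varepsilon g_w(t)$ lies within $1/(8\lambda)$ of $1$. The natural logarithm of such a product is $\varepsilon\sum g_w(t)+O(\varepsilon^2M)$. Since $\varepsilon^2M\le\lambda^{-5}$, Hoeffding's inequality shows that $\mathcal E_0$ fails with probability at most $n^Ce^{-\lambda^3/C}$, which is negligible. These products also have bounded fourth moments. In particular, $(\Lambda_b(w)-2)_+$ has negligible $L^2$ norm.

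### A. A bound for adapted random matrices

The first lemma is a sequential relative of the chaos bound of Krahmer, Mendelson and Rauhut [18]. Its proof uses Maurey's sampling method at several levels, in the spirit of [19].

*Lemma 3:* Let $\mathcal H_1\subset\mathcal H_2\subset\cdots$ be $\sigma$-fields. For at most $n$ values of $j$, let $\zeta_j$ be a vector of independent fair signs that is independent of $\mathcal H_j$ and measurable with respect to $\mathcal H_{j+1}$. For $w\in\mathcal W$, let $A_j(w)$ be an $\mathcal H_j$-measurable matrix with $\|A_j(w)\|\le1$ and at most $n^C$ rows and columns. Put $A_j(u)=\sum_wu_wA_j(w)$. If $s\ge\lambda^2$, then with probability at least $1-e^{-s}$, simultaneously for all $u$,

$$\sum_j|A_j(u)\zeta_j|^2\le C\lambda^2\Bigl(s+\sum_j\|A_j(u)\|_F^2\Bigr).$$

*Proof:* We use the following case of the matrix Bernstein inequality [20]. For $\delta\le1$, the average of $d$ independent copies of a $p\times q$ random matrix of norm at most $1$ differs from its mean by more than $\delta$ in norm with probability at most $(p+q)e^{-d\delta^2/32}$.

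Let $\mathcal N_h$ be the set of empirical distributions of $\lceil C\lambda4^h\rceil$ points of $\mathcal W$. Fix any outcome and any $u$. Sampling points from $u$ shows that for each $h\ge1$ there is $u^{(h)}\in\mathcal N_h$ with

$$\|A_j(u)-A_j(u^{(h)})\|\le2^{-h}/4\quad\text{for all }j.\tag{16}$$

Now consider an arbitrary fixed sequence $u^{(1)},\dots,u^{(h)}$ from $\mathcal N_1,\dots,\mathcal N_h$. There are at most $\exp(C\lambda^24^h)$ such sequences. For each $l\le h$, take the right singular vectors of $A_j(u^{(l)})$ whose singular values exceed $2^{-l}/2$. Let $\Pi_{j,h}$ be the orthogonal projection on the span of all these vectors, and put $\Pi_{j,0}=0$. These projections are $\mathcal H_j$-measurable.

For a fixed projection $\Pi$, a sign vector $\zeta$, and an independent standard Gaussian vector $\eta$,

$$Ee^{|\Pi\zeta|^2/4}=Ee^{\langle\Pi\eta,\zeta\rangle/\sqrt2}\le Ee^{|\Pi\eta|^2/4}=2^{(\operatorname{rank}\Pi)/2}.$$

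Hence $\exp\sum_j(|\Pi_{j,h}\zeta_j|^2/4-\tfrac12\operatorname{rank}\Pi_{j,h})$ has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-s}$,

$$\sum_j|\Pi_{j,h}\zeta_j|^2\le2\sum_j\operatorname{rank}\Pi_{j,h}+C\lambda^24^h+4s\tag{17}$$

for all $h$ and all sequences.

On this event, take any $u$ and a sequence satisfying (16). By Weyl's inequality for singular values, level $l$ contributes at most $16\cdot4^l\|A_j(u)\|_F^2$ vectors. Thus $\operatorname{rank}\Pi_{j,h}\le C4^h\|A_j(u)\|_F^2$. By (16), also $\|A_j(u)(\mathrm{Id}-\Pi_{j,h})\|\le2^{-h}$. The projections increase with $h$, so for any $h^*$,

$$|A_j(u)\zeta_j|\le\sum_{h=1}^{h^*}2^{1-h}|\Pi_{j,h}\zeta_j|+2^{-h^*}|\zeta_j|.$$

Choose $h^*=O(\lambda)$ with $4^{-h^*}\sum_j|\zeta_j|^2\le1$. Taking the Euclidean norm over $j$ and using (17) proves the lemma. ∎

### B. Overlapping windows

For $t$ in block $j+1$, where $j\ge1$, put

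$$\Gamma_w(t)=\prod_{\tau=(j-1)M+1}^{t-1}\bigl(1+\varepsilon g_w(\tau)\bigr).$$

*Lemma 4:* There is an event $\mathcal E_1$, failing with negligible probability, with the following property. Let $\varphi_{j-1}(w)\in[0,2]$ be any functions of the first $j-1$ blocks, and for $t$ in block $j+1$ put

$$y_t(w)=\varphi_{j-1}(w)\Gamma_w(t)\chi_w(t).$$

Let $I$ be a union of blocks other than the first, and let $s\ge\lambda^2$. Then on $\mathcal E_1$, outside an event of probability at most $n^Ce^{-s}$,

$$\sum_{t\in I}\langle u,y_t\rangle^2\le\lambda^{c_2}\bigl(|I|\,|u|^2+s\bigr)\quad\text{for all }u.\tag{18}$$

The event $\mathcal E_1$ does not depend on $\varphi$, and the constant $c_2$ does not depend on $c_1$.

*Proof:* The obstacle is that $\Gamma_w(t)$ and $\chi_w(t)$ involve the same signs. We remove this dependence in two steps and then apply Lemma 3.

*Step 1: separating the signs of $\chi_w(t)$.* Fix $w=\{i_1<\dots<i_k\}$ and $t$, and call $\xi_{t-i_1},\dots,\xi_{t-i_k}$ the *special* signs. They lie in blocks $j$ and $j+1$. Because the differences of $\{0\}\cup w$ are distinct, no $g_w(\tau)$ with $\tau<t$ contains two special signs. Each special sign occurs in at most $k$ factors of $\Gamma_w(t)$. Grouping the factors accordingly gives

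$$\Gamma_w(t)=\Gamma'\prod_{l=1}^k\bigl(\Gamma^0_l+\Gamma^1_l\,\xi_{t-i_l}\bigr).$$

Here $\Gamma'$ is the product of the factors containing no special sign. The coefficients $\Gamma_l^0,\Gamma_l^1$ are also free of special signs, and $|\Gamma^0_l-1|,|\Gamma^1_l|\le2k\varepsilon$. Therefore

$$\Gamma_w(t)\chi_w(t)=C\sum_{B\subset\{1,\dots,k\}}\varepsilon^{|B|}f_B\prod_{l\notin B}\xi_{t-i_l},\tag{19}$$

where

$$f_B=C^{-1}\Gamma'\prod_{l\in B}(\Gamma_l^1/\varepsilon)\prod_{l\notin B}\Gamma_l^0 .$$

We choose $C$ so that $|f_B|\le\Gamma_w(t)/2$.

Let $\bar f_B$ be $f_B$ clipped to $[-1,1]$. It is free of special signs. It agrees with $f_B$ on $\mathcal E_0$, so the two are at negligible $L^2$ distance.

Expand $\Gamma'$ and drop the terms containing more than $\lambda$ of the signs $g_w(\tau)$. The terms are orthogonal, so the squared $L^2$ error is at most $\sum_{h>\lambda}(2M\varepsilon^2)^h$, which is negligible. The other factors of $f_B$ are bounded polynomials of bounded degree. Hence both $f_B$ and $\bar f_B$ are at negligible $L^2$ distance from a polynomial in the signs $\xi$ of degree at most $D=O(\lambda)$.

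*Step 2: decoupling.* We use a random coloring together with polynomial extrapolation. A related use of extrapolation, to obtain decoupling constants polynomial in the degree, appears in [21].

Color the positions of blocks $j,j+1$ independently. Each of the colors $1,\dots,k$ has probability $\beta/k$, and a position stays blank with probability $1-\beta$. For a function $f$ of the signs, let $f^\circ$ be its average over the signs at colored positions. Let $K_\beta f$ be the average of $f^\circ$ over colorings. The operator $K_\beta$ multiplies a monomial having $d$ signs in these two blocks by $(1-\beta)^d$. It is thus a contraction in $L^2$.

By Markov's inequality for polynomials, a polynomial $p$ of degree at most $D$ satisfies $\max|p'|\le2D^2\max|p|$ on $[0,1]$. With $\beta_0=1/(4D^2)$, this gives $|p(0)|\le2\max_{[\beta_0,1]}|p|$. By the Hahn–Banach theorem there is a signed measure $\omega$ on $[\beta_0,1]$, of total variation at most $2$, such that $p(0)=\int p\,d\omega$ for all such $p$.

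Consequently $\int K_\beta\,d\omega(\beta)$ is the identity on polynomials of degree at most $D$ in the signs. By Step 1,

$$f_B-\int K_\beta\bar f_B\,d\omega(\beta)$$

has negligible $L^2$ norm. Let $\mathcal E_1$ be the event that this difference has absolute value at most $1/n$ for all $w,t,B$. It fails with negligible probability, by Chebyshev's inequality and a union bound.

The function $\bar f_B^{\,\circ}$ is unaffected by the colors of the special positions. Thus $K_\beta\bar f_B$ equals $(k/\beta)^{k-|B|}$ times the average, over colorings, of

$$\bar f_B^{\,\circ}\cdot\mathbf 1\{t-i_l\text{ has color }l\text{ for every }l\notin B\}.\tag{20}$$

Treat even and odd $j$ separately, so that the pairs of blocks $j,j+1$ are disjoint. Call these pairs *stages*. By (19), on $\mathcal E_1$, the array $(y_t(w))$ differs by $O(1/n)$ in each entry from an integral of arrays $\varepsilon^{|B|}\tilde y$, where

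$$\tilde y_t(w)=\gamma(w,t)\prod_{l\notin B}\xi_{t-i_l}.$$

The integral runs over the parity of $j$, the set $B$, the rate $\beta$ and the coloring, against a fixed signed measure of total variation at most $\lambda^C$. The coefficient $\gamma(w,t)$ is $\varphi_{j-1}(w)/2$ times (20), or zero if $j$ has the other parity. It lies in $[-1,1]$ and depends only on the blank signs of its stage and the signs before that stage.

*Step 3: removing one color at a time.* Fix one such array, and list the elements outside $B$ as $l_1,\dots,l_d$. For $0\le q\le d$ put

$$S_q(u)=\sum_{t\in I}\ \sum_{v\in\{1,\dots,M\}^q}\Bigl(\sum_{w:\,(i_{l_1},\dots,i_{l_q})=v}u_w\gamma(w,t)\prod_{p>q}\xi_{t-i_{l_p}}\Bigr)^2.$$

Then $S_0(u)=\sum_{t\in I}\langle u,\tilde y_t\rangle^2$. In $S_d$ each inner sum has at most $M^{|B|}$ terms, so $S_d(u)\le M^{|B|}|I|\,|u|^2$.

For $q<d$, let $\zeta_j$ consist of the signs of color $l_{q+1}$ in the stage $j,j+1$. Let $\mathcal H_j$ be generated by the other signs of that stage and all earlier signs. Define a matrix $A_j(w)$ with rows indexed by pairs $(t,v)$ and columns by the positions of that color. For each $t\in I$ in block $j+1$, it has the entry

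$$\gamma(w,t)\prod_{p>q+1}\xi_{t-i_{l_p}}$$

in row $(t,(i_{l_1},\dots,i_{l_q}))$ and column $t-i_{l_{q+1}}$, whenever that column exists. All other entries are zero.

By the indicator in (20), this matrix is $\mathcal H_j$-measurable. It has at most one nonzero entry in each row and column, so its norm is at most $1$. Moreover,

$$\sum_j|A_j(u)\zeta_j|^2=S_q(u),\qquad\sum_j\|A_j(u)\|_F^2=S_{q+1}(u).$$

Apply Lemma 3 for each $q<d$, and recall that $\varepsilon^2M\le1$. With probability at least $1-ke^{-s}$,

$$\varepsilon^{2|B|}S_0(u)\le\lambda^C\bigl(|I|\,|u|^2+s\bigr)\quad\text{for all }u.$$

Finally, consider the seminorm on arrays

$$[y]=\sup_u\Bigl(\frac{\sum_{t\in I}\langle u,y_t\rangle^2}{|I|\,|u|^2+s}\Bigr)^{1/2}.$$

Since $[\tilde y]\le\sqrt n$ always, we have $E([\varepsilon^{|B|}\tilde y]-\lambda^C)_+\le k\sqrt n\,e^{-s}$. By the triangle inequality, the integral in Step 2 has seminorm at most a power of $\lambda$ plus a nonnegative variable of mean at most $n^Ce^{-s}$. That variable exceeds $1$ with probability at most $n^Ce^{-s}$. On $\mathcal E_1$ the remaining error has seminorm $O(1)$. This proves (18). ∎

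### C. Proof of Lemma 2

On $\mathcal E_0$, every coordinate of the first term in (11) has absolute value at most $1/(4\lambda)$. Expanding each $\Lambda_{j+1}-1$ as a telescoping sum shows that the remaining terms equal

$$\varepsilon\sum_{t\in I}\xi_ty_t.$$

Here $I$ is the union of blocks $a+2,\dots,b$, and $y_t$ is as in Lemma 4 with $\varphi=\rho$.

When $r>1$, the weights $\rho$ depend on later symbols through $\pi$. We therefore fix a possible value of $\pi$ and compute each $Z_j$ as if the passes had begun in those states. We set $\rho_j=0$ at values of $Z_j$ that never occur. This gives at most $2^\sigma$ arrays $y^\pi$ to which Lemma 4 applies, and for each string one of them is the actual array.

Take $s=\sigma\lambda^2$. Outside an event of negligible probability, (18) holds for all these arrays. If $u$ is uniform on a set satisfying (13), then $|I|\,|u|^2\le\lambda^2n/N$, and so

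$$\sum_{t\in I}\langle u,y_t^\pi\rangle^2\le V:=\lambda^{c_2+2}(\sigma+n/N).\tag{21}$$

For fixed $u$ and $\pi$, the coefficient $\langle u,y_t^\pi\rangle$ depends only on symbols before $t$. By the exponential martingale inequality for fair signs, the probability that (21) holds and

$$\Bigl|\varepsilon\sum_{t\in I}\xi_t\langle u,y_t^\pi\rangle\Bigr|>\frac1{4\lambda}$$

is at most $2\exp(-1/(32\lambda^2\varepsilon^2V))$. By (8), this is at most $2e^{-\mu\lambda^2}$ if $c_1\ge c_2+7$ and $n$ is large.

There are at most $4^\mu$ pairs $(G,\pi)$. Hence the maximum in the lemma exceeds $1/(2\lambda)$ with negligible probability. By (11) and the moment bounds for the $\Lambda_j$, its second moment is at most $n^C$. The Cauchy–Schwarz inequality completes the proof. ∎

### D. Proof of Theorem 1

The upper bounds are (4) and (7). The lower bounds are trivial, for large $c$, when $n$ or $M$ is bounded by a constant. We may therefore work in the setting of Section IV. Write $\operatorname{av}$ for the average over $w\in\mathcal W$.

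We first bound the discarded mass. Given $b$, obtain $a$ by changing the lowest one in the binary expansion of $b$ to zero. The ceiling at $b$ exceeds that at $a$ by $1/\lambda$. Let

$$G(Z_b)=\{w:\kappa_b(w)>0\}.$$

By (12), $E[W_{a,b}(w)\mid Z_b]>1/\lambda$ for every $w\in G(Z_b)$.

Let $p$ be the probability that $G(Z_b)$ satisfies (13). At most $2^\mu$ sets arise in this way. Average $W_{a,b}$ over $G(Z_b)$ and take the expectation on this event. Lemma 2 shows that $p/\lambda$ is at most $p/(2\lambda)$ plus a negligible amount. Thus $p$ is negligible.

For $w\in G(Z_b)$ we have

$$\kappa_b(w)\le\rho'_b(w)-1\le3+2E[(\Lambda_b(w)-2)_+\mid Z_b].$$

Apart from a negligible term, therefore,

$$E\operatorname{av}\kappa_b\le\frac{3(b-a)M}{\lambda^2n}.$$

For each $h<\lambda$, at most $T/2^h$ values of $b$ have $b-a=2^h$. So the sum of $b-a$ over all $b$ is at most $\lambda T$, and

$$\sum_{b=1}^TE\operatorname{av}\kappa_b=O(1/\lambda).\tag{22}$$

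Now let $\mathcal C$ be the event $L\ge n-2$, which is determined by $Z_T$. By (10), and by (12) with $a=0$ and $b=T$,

$$\operatorname{av}P_w(\mathcal C)\ge E[\mathbf 1_{\mathcal C}\operatorname{av}\rho_T]\ge U(\mathcal C)-E|\operatorname{av}W_{0,T}|-\sum_{j=1}^{T-1}E\operatorname{av}(\kappa_j\Lambda_{j+1})-E\operatorname{av}\kappa_T.$$

Lemma 2, applied to the single set $G=\mathcal W$, bounds the second term on the right by $O(1/\lambda)$. For the third, use

$$\kappa_j\Lambda_{j+1}\le2\kappa_j+\kappa_j(\Lambda_{j+1}-2)_+ .$$

The last product has negligible mean, because $\kappa_j(w)\le\rho_j'(w)$ has bounded $L^2$ norm. With (2) and (22), we obtain for large $n$

$$\operatorname{av}P_w(\mathcal C)\ge7/8-O(1/\lambda)\ge3/4.$$

This holds for every seed. Lemma 1 and (8) now give

$$1+R_r\ge\frac{n\varepsilon^2}{256}\ge\frac{\lambda^{-c_1}}{512\,\mu}\min\{N,\ n/\sigma\}.$$

Recall that $N\ge M^k/C$, $\mu\le5rm\lambda$, and $R_r\ge0$. For $r=1$ we have $\sigma=1$, which gives the lower bound in (14). In general $\sigma\le\mu$, which gives the lower bound in (15). ∎
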